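# Tiered Reward Is Complete: Recovering Rewards from Pareto-optimal Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward designer would like to know both that a family of rewards produces only good behavior and that it can produce all good behavior. For tasks with goals and obstacles, Zhou et al. proved the first property for Tiered Reward: it always induces Pareto-optimal policies. We prove the second. Pareto-optimality involves infinitely many deadlines, while Tiered Reward has just two effective parameters. Nevertheless, a stationary policy that can revisit its start state aperiodically escapes strict domination exactly when it is optimal for a Tiered Reward or a limit of them. In almost every environment, the stationary Pareto-optimal policies are exactly those that Tiered Rewards induce. We also show that Pareto-optimality is decidable for every stationary policy that can revisit its start. Without revisits, the question is as hard as the Positivity problem for linear recurrences. Even with revisits, so is comparing two given policies.

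## 1 Introduction

In reinforcement learning, a designer communicates a task by choosing a reward. A family of rewards can fail in two ways. It can contain a reward that leads to bad behavior, or it can lack any reward that leads to the behavior the designer wants.

Zhou et al. (2022) address the first failure. They prefer one policy to another if, by every deadline, it is at least as likely to have reached a goal and no more likely to have hit an obstacle. They then give a simple inequality on reward values, defining Tiered Reward, under which optimal policies are undominated. We ask about the second failure: *which Pareto-optimal policies does a designer give up by using only Tiered Rewards?*

One would expect to give up most of them. Any positive summable weighting of the deadlines, with separate weights for goals and obstacles, selects a Pareto-optimal policy. Tiered Reward uses only geometric weights, with the same ratio for both outcomes. Indeed, there are small environments in which a Pareto-optimal policy is rejected by every Tiered Reward.

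The picture changes once the agent can find itself back at the start, for example by slipping into a wall. A deviation from a stationary policy can then be tried at many different times, and the gains from one attempt can cover the temporary losses of another. We show that only geometric weights survive this effect.

We make three contributions. First, we prove a converse to the guarantee of Zhou et al., show that no Tiered Reward can be left out of it, and extend it to $k$ tiers. Second, we show that the converse is exact for almost every environment. Third, we give an algorithm that decides Pareto-optimality for any stationary policy that can revisit its start, with no genericity assumption.

## 2 Related Work

**Expressing behavior through rewards:** Abel et al. (2021) study which tasks can be expressed by Markov rewards tailored to an environment. We fix an environment-independent family and characterize the policies it induces. With finitely many objectives, linear scalarization recovers the Pareto frontier (Chatterjee et al., 2006). Here that argument yields arbitrary time-dependent weights rather than a reward. We know of no earlier converse for Tiered Reward.

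**Stationarity and discount rates:** The idea that repeatable opportunities force a constant discount rate comes from economics (Malinvaud, 1953). The closest result to our Theorem 5.1 says that repeatable investment projects admit no arbitrage when some interest rate makes all of them unprofitable (Cantor and Lippman, 1995; Adler and Gale, 1997; Carassus and Jouini, 1998). Mu et al. (2024) use the related fact that independent noise can turn inequalities between generating functions into stochastic dominance. In our setting, several infinite streams must improve together, and the probability available for deviations vanishes geometrically.

**Positivity problems:** Comparing Markov chains at all times is Positivity-hard (Akshay et al., 2015; Pedersen et al., 2018), and our lower bounds adapt those reductions. Einsiedler, Mouat and Tuncel (2003) and Dong (2023) find positive polynomial solutions of linear systems by gluing local solutions and applying a Pólya-type theorem. We follow that plan for power series with different radii of convergence. Radii of nonnegative series are also used in recent work on loop termination (arXiv:2612.23692). Lemma 7 of that paper is of the same kind as our Lemma D.1, for which we claim no priority.

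## 3 Problem Setting

We consider a finite Markov Decision Process (MDP) with transition model $T$. Its states form three tiers: obstacles, background states and goals. An episode begins in a background state $s_0$. It ends on entering a goal or an obstacle, whose reward is collected once.

A *policy* may use the history and private randomness. A *stationary* policy draws its action from a distribution that depends only on the current state.

Let $g_t^\sigma$ and $o_t^\sigma$ be the probabilities that policy $\sigma$ enters a goal or an obstacle at time $t$. Its *outcome series* is

$$F^\sigma(z)=\Big(\sum_t g_t^\sigma z^t,\ -\sum_t o_t^\sigma z^t\Big).$$

A *Tiered Reward* consists of a discount factor $\gamma\in(0,1)$ and values satisfying $r_{obs}<r_{back}/(1-\gamma)<r_{goal}$. Put $a=r_{goal}-r_{back}/(1-\gamma)$ and $b=r_{back}/(1-\gamma)-r_{obs}$. The expected return is $r_{back}/(1-\gamma)+(a,b)\cdot F^\sigma(\gamma)$. So only $\gamma$ and $\beta=b/(a+b)$ matter.

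**Definition 3.1.** A policy is *optimal for* $(\beta,\gamma)$ if it maximizes $(1-\beta,\beta)\cdot F^\sigma(\gamma)$ over all policies $\sigma$. Tiered Rewards correspond to $(\beta,\gamma)\in(0,1)^2$. We call any $(\beta,\gamma)\in[0,1]\times(0,1]$ a *weak Tiered Reward*.

We use two standard facts.

- **(F1)** The coefficients of $F^\sigma$ are absolutely summable. For stationary $\sigma$, the series $F^\sigma$ is a rational function, with no pole in $[0,1]$.
- **(F2)** Every weak Tiered Reward has a deterministic stationary policy that is optimal from all states. For $\gamma<1$, see Puterman (1994, Chapter 6). For $\gamma=1$, take a policy that is optimal along a sequence $\gamma\uparrow1$ and pass to the limit using (F1).

## 4 Policy Ordering with Pareto-optimality

Write $f\succeq0$ if every coefficient of the series $f$ is nonnegative. Dividing a series by $1-z$ forms its partial sums, so the ordering of Zhou et al. takes the following form.

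**Definition 4.1.** Policy $\sigma$ *dominates* $\pi$ if $(F^\sigma-F^\pi)/(1-z)\succeq0$ and $F^\sigma\ne F^\pi$. It *strictly dominates* $\pi$ if, in addition, both coordinates of $F^\sigma(1)-F^\pi(1)$ are positive. That is, it also succeeds more often and fails less often overall. A policy is *Pareto-optimal* if no policy dominates it.

Zhou et al. discuss stationary policies, but the proof of their guarantee applies to every competitor. A converse must therefore allow every competitor too.

**Definition 4.2.** A stationary policy $\pi$ is *returning* if $u_t=\Pr^\pi(s_t=s_0)$ is positive for some $t\ge1$. Its *period* is the greatest common divisor of these $t$. It is *aperiodic* if it is returning with period 1.

If the agent starts in a corner of a grid where moves can slip sideways, every stationary policy is aperiodic. The next example shows why this matters.

**Example 4.3.** The start state has actions A and B. Each stays there with probability $q<1$, and otherwise commits the agent to a route with no further choices. Route A ends in an obstacle after one step with probability $1/5$, in a goal after two steps with probability $2/5$, and in an obstacle after three steps with probability $2/5$. Route B swaps goals and obstacles.

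Let $\pi$ always choose A. Let $X_t$ be the probability that $\sigma$ departs on route B at time $t$. Both coordinates of $(F^\sigma-F^\pi)/(1-z)$ equal

$$X(z)\,\frac{z-2z^2+2z^3}{5(1-z)}=\tfrac15X(z)\,(z-z^2+z^3+z^4+\cdots).$$

Since $1-2\gamma+2\gamma^2>0$, every weak Tiered Reward rejects $\pi$.

- If $q=0$, then $X$ is constant. Any $X\neq0$ loses at deadline 2, so $\pi$ is Pareto-optimal.
- If staying is replaced by a two-step loop, then $X$ is a series in $z^2$. Its first nonzero term causes a loss two steps later, so $\pi$ is again Pareto-optimal.
- If $q>0$, no stationary policy dominates $\pi$, because $X=c/(1-qz)$ with $c>0$ loses at deadline 2. Now choose B with probability $q$ at time 0, B surely at time 1, and A afterwards. Then $X=q(1-q)(1+z)$, and the displayed series is a positive multiple of $z+2z^4+2z^5+\cdots$. This policy strictly dominates $\pi$.

## 5 Completeness of Tiered Reward

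### 5.1 The 3 Tiers Case

The last case of Example 4.3 reflects a general rule.

**Theorem 5.1 (Completeness).** *An aperiodic stationary policy is optimal for some weak Tiered Reward if and only if no policy strictly dominates it. In particular, every aperiodic Pareto-optimal policy is optimal for a weak Tiered Reward.*

The proof is in Appendix B, and the intuition is as follows. Suppose every reward rejects $\pi$. For each $\gamma$, some mixture of policies then beats $\pi$ on discounted goals and discounted obstacles simultaneously. The mixture depends on $\gamma$, and it may lose badly at particular deadlines. We combine these mixtures into one whose weights are power series with nonnegative coefficients. The coefficient of $z^t$ tells the agent how often to deviate if it is at the start at time $t$.

Outside a null set of environments, the words "weak" and "strictly" can both be removed.

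**Theorem 5.2 (Exact completeness).** *Fix the actions and the three nonempty tiers. For Lebesgue-almost every transition model, a stationary policy is Pareto-optimal if and only if it is optimal for some Tiered Reward.*

The proof is in Appendix C. In such environments, no other design method can deliver a stationary Pareto-optimal policy that Tiered Reward misses, even if it uses learned or history-dependent rewards. The designer must, however, treat the discount factor as part of the specification.

**Proposition 5.3 (No reward is redundant).** *For every $(\beta_0,\gamma_0)\in(0,1)^2$, some MDP has an aperiodic Pareto-optimal policy that is optimal for $(\beta_0,\gamma_0)$ and for no other weak Tiered Reward.*

The proof is in Appendix E. The exceptional set in Theorem 5.2 is also real.

**Example 5.4.** Action A stays at the start with probability $1/2$, and otherwise reaches the goal in two steps. Action B stays with probability $3/5$, and otherwise reaches the goal in one step. Let $\tau$ be the arrival time. For both actions, $8/3$ solves the one-step equation for $\mathbb E(4/3)^\tau$. Since $(4/3)(3/5)<1$, every policy has $\mathbb E(4/3)^\tau=8/3$. Hence no policy dominates another. Yet $2\gamma/(5-3\gamma)>\gamma^2/(2-\gamma)$ on $(0,1)$, so every Tiered Reward prefers always choosing B to always choosing A.

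When obstacles are unreachable, as here, strict domination is impossible and Theorem 5.1 gives no information. The algorithm of Section 6 still applies.

### 5.2 Generalizing to $k$ Tiers

Now let there be tiers $S_1,\dots,S_k$, from worst to best. Assume that the episode ends exactly on entering $S_k$, and that this happens almost surely under every policy. For $d<k$, define

$$F_d^\sigma(z)=-\sum_t \Pr\nolimits^\sigma(s_t\in S_1\cup\dots\cup S_d)\,z^t.$$

Apply Definition 4.1 to these $k-1$ coordinates. A dominating policy then spends no more expected time in the lowest $d$ tiers, for every $d$ and every deadline. This is a variant of the cumulative-visitation order of Zhou et al.

**Theorem 5.5.** *An aperiodic stationary policy is not strictly dominated if and only if it is optimal for some $\gamma\in(0,1]$ and some tier rewards $r_1\le\dots\le r_k=0$ with $r_1<0$.*

Appendix B proves this together with Theorem 5.1.

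## 6 Deciding Pareto-optimality

In this section all probabilities are rational. The *Positivity problem* asks whether every term of a given rational linear recurrence sequence is nonnegative. To our knowledge, its decidability remains open in general.

**Theorem 6.1 (Decidability).** *There is an algorithm that decides whether a given returning stationary policy is Pareto-optimal. It applies to any period, and to the settings of both Section 5.1 and Section 5.2.*

The proof is in Appendix D. Two neighboring questions run into Positivity, as shown in Appendix E.

**Proposition 6.2.** *Positivity reduces to each of the following problems in 3-tier MDPs:*

1. *deciding whether a given stationary policy, not necessarily returning, is dominated;*
2. *deciding whether one given aperiodic stationary policy dominates another.*

So we can decide whether anything dominates a returning policy, although deciding whether a particular rival does so would solve Positivity.

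For strict domination, Theorem 5.1 gives an efficient test, proved in Appendix C.

**Proposition 6.3.** *Consider 3-tier MDPs in which every policy ends the episode almost surely, and aperiodic policies that reach every background state with positive probability. Whether such a policy is strictly dominated can be decided in polynomial time.*

## 7 Conclusion

When the agent can revisit its start aperiodically, Tiered Rewards and their limits account for all stationary Pareto-optimal behavior. In almost every environment the limits are unnecessary. The same revisits make Pareto-optimality decidable. We leave open the complexity of that decision problem and the amount of memory a dominating policy needs.

## A Preliminary Lemmas

Let $K=\mathbb R(z)$ be the field of real rational functions. For a stationary policy $\pi$, let $p$ be the smallest positive transition probability of its Markov chain. Then $u_t\ge p^t$ whenever $u_t>0$.

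**Lemma A.1 (Delayed deviations).** *Let $\pi$ be returning with period $d$. Let $w\succeq0$ be a series in $z^d$ with radius of convergence greater than $1/p$, and let $\sigma_0,\sigma_1,\dots$ be policies. There are $\varepsilon>0$, $t_0\ge0$ and a policy $\sigma$ with*

$$F^\sigma-F^\pi=\varepsilon z^{t_0}\sum_t w_tz^t\,(F^{\sigma_t}-F^\pi).$$

*Proof.* Return times are closed under addition. So there is a multiple $t_0$ of $d$ such that $u_{t_0+t}>0$ for all multiples $t\ge 0$ of $d$. Since $w(1/p)<\infty$, the numbers $\varepsilon w_t/u_{t_0+t}$, over $t$ with $w_t>0$, sum to at most 1 for small $\varepsilon$.

Draw $t$ with these probabilities, and with the remaining probability follow $\pi$ forever. Having drawn $t$, follow $\pi$ until time $t_0+t$. If the state is then $s_0$, start $\sigma_t$ afresh. Otherwise keep following $\pi$. The switch to $\sigma_t$ has probability $\varepsilon w_t$, and it replaces a continuation with outcome series $F^\pi$. ∎

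Given a real number $\gamma$ and a side of it, order $K$ by the sign a function takes immediately on that side.

**Lemma A.2 (Transfer).** *Consider finitely many linear equations and strict or weak linear inequalities with coefficients in $K$. If the system has real solutions at points arbitrarily close to $\gamma$ on the chosen side, it has a solution in the ordered field $K$.*

*Proof.* Run Fourier–Motzkin elimination over $K$. It inspects the signs of finitely many rational functions, and these signs are constant near $\gamma$ on that side. It therefore gives the same verdict as elimination over $\mathbb R$ at all such points. ∎

Fix $\rho=(\rho_1,\dots,\rho_n)\in(0,\infty)^n$.

- A vector $v\in K^n$ is *good at* $0$ if all its coordinates are positive just to the right of $0$.
- It is *good at* $\gamma>0$ if $v_i(\gamma)$ is finite and positive whenever $\rho_i>\gamma$, and $v_i(z)\to+\infty$ as $z\uparrow\gamma$ whenever $\rho_i=\gamma$. Coordinates with $\rho_i<\gamma$ are unrestricted.

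We call $\rho$ *feasible* for a $K$-subspace $V\subseteq K^n$ if $V$ contains a good vector at each $\gamma\in[0,\max_i\rho_i]$.

**Lemma A.3 (Local to global).** *If $\rho$ is feasible for $V$, there is $y\in V$ such that each $y_i$ is a power series $\succeq0$ with radius $\rho_i$ and a pole at $\rho_i$.*

*Proof.* **Step 1: gluing.** Let $v^\gamma\in V$ be good at $\gamma$. Multiplying by the square of a common denominator, we may assume that $v^0$ is polynomial. Let $a_i$ be the order of vanishing of $v_i^0$ at $0$. For $\gamma>0$, multiply $v^\gamma$ by a polynomial that is positive at $\gamma$, chosen so that the result has no pole other than $\gamma$ and vanishes at $0$ to order at least $\max_i a_i$.

Let $b_i\ge1$ be the order of the pole of $v_i^{\rho_i}$ at $\rho_i$, and put

$$\psi_i^\gamma=z^{-a_i}(\rho_i-z)^{b_i}\,v_i^\gamma .$$

Each $\psi_i^\gamma$ is continuous on $[0,\rho_i]$, and it is positive at $\gamma$ if $\gamma\le\rho_i$. So $\gamma$ has a neighborhood $U_\gamma$ with $\psi_i^\gamma>0$ on $U_\gamma\cap[0,\rho_i]$ for all $i$.

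Choose a finite subcover of $[0,\max_i\rho_i]$ and a subordinate partition of unity $(\chi_\gamma)$. Then $\sum_\gamma\chi_\gamma\psi_i^\gamma>0$ on $[0,\rho_i]$ for each $i$. This remains true when the $\chi_\gamma$ are replaced by close enough polynomial approximations $\tilde\chi_\gamma$. The vector $f=\sum_\gamma\tilde\chi_\gamma v^\gamma$ lies in $V$. Each $f_i$ is regular at $0$, is positive on $(0,\rho_i)$, and has $\rho_i$ as its least positive pole.

**Step 2: making coefficients nonnegative.** We use Pólya's theorem (Hardy et al., 1952, Theorem 56): if a polynomial $h$ is positive on $[0,\infty)$, then $(1+z)^Nh\succeq0$ for all large $N$.

Fix $i$, and rescale $z$ so that $\rho_i=1$. In lowest terms, write $f_i=z^{a_i}P/(D_0D_+)$. Here $D_+$ is the product of the factors $1-z/\theta$ over the positive poles $\theta$, with multiplicity, and $D_0>0$ on $[0,\infty)$. Then $P>0$ on $[0,1]$. Put $c=P(1)$ and choose an integer $\ell>\deg P$ with

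$$\ell>\max_{[0,1]}zP'/P,\qquad \ell c>\sum_k k|P_k|.$$

The first inequality makes $P/z^\ell$ strictly decreasing on $(0,1]$, so $P>cz^\ell$ on $[0,1)$. For $z>1$ and $k\le\ell$ we have $z^k-1\le(k/\ell)(z^\ell-1)$, so the second inequality gives $P<cz^\ell$. Hence the polynomial $h=(P-cz^\ell)/(1-z)$ is positive on $[0,\infty)$, including at $1$, where it equals $\ell c-P'(1)$.

For large $N$, both $Q_i=(1+z)^ND_0$ and $(1+z)^Nh$ are $\succeq0$. Therefore

$$Q_if_i=z^{a_i}(1+z)^N\Big(h+\frac{cz^\ell}{1-z}\Big)\frac{1-z}{D_+}\succeq0,$$

because $(1-z)/D_+$ is a product of geometric series. Undo the rescalings and take $y=(\prod_iQ_i)f$. The poles of $y_i$ are exactly the positive poles of $f_i$. ∎

## B Proof of Theorems 5.1 and 5.5

Let $m$ be the number of coordinates of $F$. In both theorems, the permitted objectives are $\lambda\cdot F^\sigma(\gamma)$ with $0\ne\lambda\in\mathbb R^m_{\ge0}$ and $\gamma\in(0,1]$. For $k$ tiers, the correspondence is $r_i=-\sum_{d\ge i}\lambda_d$. Facts (F1) and (F2) hold there too, because episodes have finite expected length when every policy terminates.

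Suppose $\sigma$ strictly dominates $\pi$. Each coordinate of $(F^\sigma-F^\pi)/(1-z)$ is then a nonzero series $\succeq0$. So $F^\sigma(\gamma)>F^\pi(\gamma)$ in every coordinate for $\gamma\in(0,1)$, and by definition also for $\gamma=1$. Thus $\pi$ is optimal for no permitted objective.

Conversely, suppose $\pi$ is optimal for no permitted objective. Let $\pi_1,\dots,\pi_J$ be the deterministic stationary policies, and put $\Delta_j=F^{\pi_j}-F^\pi$. Fix $\gamma\in(0,1]$. By (F2), every $\lambda$ in the simplex has some $j$ with $\lambda\cdot\Delta_j(\gamma)>0$. The minimax theorem, followed by a small perturbation, gives

$$x^\gamma\in\mathbb R_{>0}^J\quad\text{with}\quad\sum_jx_j^\gamma\Delta_j(\gamma)>0\ \text{ in every coordinate.}\tag{1}$$

Consider the subspace

$$V=\Big\{\Big(x,\ \frac{\sum_jx_j\Delta_j}{1-z}\Big):x\in K^J\Big\}.$$

Assign radius $2/p$ to the first $J$ coordinates and radius $1$ to the last $m$. These radii are feasible:

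- At $\gamma=0$, use (1) and Lemma A.2.
- At $\gamma\in(0,1]$, use the constant vector $x^\gamma$.
- At $\gamma\in(1,2/p)$, use $x_j=1$ for all $j$.
- At $\gamma=2/p$, use $x_j=1/(2/p-z)$ for all $j$.

Lemma A.3 gives series $X_j\succeq0$ of radius $2/p$ such that $E=\sum_jX_j\Delta_j/(1-z)\succeq0$, with a pole at $1$ in every coordinate.

Put $w=\sum_jX_j$. When $w_t>0$, let $\sigma_t$ choose $\pi_j$ at the outset with probability $X_{j,t}/w_t$. Lemma A.1, with $d=1$, gives a policy $\sigma$ with

$$(F^\sigma-F^\pi)/(1-z)=\varepsilon z^{t_0}E\succeq0.$$

Each coordinate of $E$ has a pole at $1$, so each coordinate of $F^\sigma(1)-F^\pi(1)$ is positive. Hence $\sigma$ strictly dominates $\pi$. ∎

## C Proof of Theorem 5.2 and Proposition 6.3

Suppose every policy terminates almost surely. For a stationary policy $\mu$, let $F_s^\mu$ be its outcome series from $s$. This equals $(1,0)$ at goals and $(0,-1)$ at obstacles. Let $T^\mu$ be its transition matrix, and define the advantages

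$$A_{s,a}^\mu(\beta,\gamma)=\sum_{s'}\big(T(s,a,s')-T^\mu(s,s')\big)\,(1-\beta,\beta)\cdot F_{s'}^\mu(\gamma).$$

By telescoping, the objective of any policy $\sigma$ exceeds that of $\mu$ by

$$\mathbb E^\sigma\sum_t\gamma^{t+1}A^\mu_{s_t,a_t},\tag{2}$$

where the sum runs until the episode ends.

**Proof of Theorem 5.2.** If $\sigma$ dominates $\pi$, it is strictly better for every $(\beta,\gamma)\in(0,1)^2$. This is the guarantee of Zhou et al., and it gives one direction.

For the other, we may assume that all transition probabilities from background states are positive. Every policy then terminates, and every stationary policy is aperiodic and reaches all states.

At $\gamma=1$, the quantity $(1-\beta,\beta)\cdot F^\mu_{s'}(1)$ is the success probability minus $\beta$. So $A^\mu_{s,a}(\beta,1)$ does not depend on $\beta$. We claim that for almost every $T$ and every deterministic stationary $\mu$, the advantages with $a\ne\mu(s)$ satisfy:

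1. none vanishes at $\gamma=1$;
2. for $\beta\in\{0,1\}$, their zeros in $\gamma\in(0,1)$ are simple, and no two of them share a zero.

To see this, move probability $c$ from an obstacle to a goal in the row $T(s,a,\cdot)$. This adds the constant $c$ to $A^\mu_{s,a}$ and changes no other advantage of $\mu$. One value of $c$ violates (1) for this advantage. Finitely many values create a multiple zero, since a rational function has finitely many critical values. Finitely many create a zero shared with another advantage that satisfies (1). Fubini's theorem proves the claim.

Let $\pi$ be stationary and Pareto-optimal. By Theorem 5.1, it is optimal for some weak Tiered Reward $(\beta,\gamma)$, which we may assume is not in $(0,1)^2$. Take $\mu$ from (F2) for this reward. All its advantages are nonpositive. By identity (2), $\pi$ uses only actions of advantage zero.

Consider the advantages with $a\ne\mu(s)$. If none vanishes, all remain negative at nearby points of $(0,1)^2$. Otherwise, the claim shows that $\gamma<1$ and $\beta\in\{0,1\}$. It also shows that exactly one advantage vanishes, and that it changes sign as $\gamma$ varies. By the intermediate value theorem, this advantage vanishes at some nearby point of $(0,1)^2$, where the others remain negative.

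In both cases there is a point of $(0,1)^2$ at which all advantages have the same signs as before. By identity (2), $\pi$ is optimal there. ∎

**Proof of Proposition 6.3.** Since $\pi$ reaches every background state, identity (2) shows that it is optimal for $(\beta,\gamma)$ exactly when all $A^\pi_{s,a}(\beta,\gamma)\le0$. Let $P$ be the restriction of $T^\pi$ to background states. Multiplying by $\det(I-\gamma P)>0$ gives polynomial inequalities in two variables, computable in polynomial time. Satisfiability of real polynomial inequalities in a fixed number of variables is decidable in polynomial time (Renegar, 1992). Now apply Theorem 5.1. ∎

## D Proof of Theorem 6.1

We reduce domination to a homogeneous linear system in nonnegative series, and then decide such systems.

### D.1 Reduction to a homogeneous system

In both settings, $F^\sigma=\sum_s\phi(s)\sum_t\Pr^\sigma(s_t=s)z^t$ for fixed integer vectors $\phi(s)$, where the terminal state of an episode is counted once.

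Introduce unknown series $w$, $x_s$ and $x_{s,a}$, and a vector $e$ of series. The unknowns $x_{s,a}$ exist only for nonterminal $s$, and for these $s$ we require $x_s=\sum_ax_{s,a}$. Also require

$$x_s=\mathbf 1[s=s_0]\,w+z\sum_{s',a}T(s',a,s)\,x_{s',a},\qquad (1-z)\,e=\sum_s\phi(s)x_s-wF^\pi.\tag{3}$$

Let $d$ be the period of $\pi$. We claim that $\pi$ is dominated if and only if (3) has a solution $\succeq0$ in which $e\ne0$, every series has positive radius, and $w$ is a nonzero series in $z^d$ of radius greater than $1/p$.

If $\sigma$ dominates $\pi$, take $w=1$ and let $x$ record the state and state–action probabilities of $\sigma$.

Conversely, take such a solution. Define the decision rule $\mu_t(a\mid s)=x_{s,a,t}/x_{s,t}$, arbitrarily where the denominator vanishes. Let $\sigma_t$ use $\mu_t,\mu_{t+1},\dots$ in order, and let $x^{\sigma_t}$ record its probabilities. Induction on time in (3) gives $x=\sum_tw_tz^tx^{\sigma_t}$. Therefore

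$$(1-z)e=\sum_tw_tz^t(F^{\sigma_t}-F^\pi),$$

and Lemma A.1 produces a dominating policy. This proves the claim.

Now clear the denominators of $F^\pi$. Write $w=w_0(z^d)$, and split every other unknown as $\sum_{j<d}z^jy_j(z^d)$. Sorting exponents modulo $d$ gives a homogeneous polynomial system in the variable $z^d$. Enumerate the possible sets of nonzero unknowns, always including $w_0$ and some part of $e$. It remains to solve the following problem, where we again call the variable $z$.

> **(P)** Given a matrix $M$ over $\mathbb Q[z]$ with $n$ columns and a rational $R>0$, does $My=0$ have a solution in nonzero series $y_i\succeq0$ of positive radius, with the radius of $y_1$ greater than $R$?

### D.2 Feasibility is a first-order condition

Let $V=\ker M\subseteq K^n$. For $I\subseteq\{1,\dots,n\}$, let $V_I$ be the projection of $V$ onto the coordinates in $I$. Gaussian elimination gives a matrix $M_I$ over $\mathbb Q[z]$ with kernel $V_I$, whose rows, padded with zeros, are $K$-linear combinations of rows of $M$. Every series solution of $My=0$ therefore satisfies $M_Iy_I=0$.

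By Lemma A.2, $V$ has a good vector at $0$ exactly when $M(z)y=0$ has positive real solutions for arbitrarily small $z>0$.

For $\gamma>0$, put $I=\{i:\rho_i\ge\gamma\}$. Then $V$ has a good vector at $\gamma$ exactly when the following holds.

> **(L)** There is $C>0$ such that, for every real $L$, there are points $z<\gamma$ arbitrarily close to $\gamma$ at which $M_I(z)y=0$ has a real solution with $1/C\le y_i\le C$ whenever $\rho_i>\gamma$, and $y_i\ge L$ whenever $\rho_i=\gamma$.

Evaluating a good vector gives (L). For the converse, order $K$ at the left of $\gamma$. By Lemma A.2, the system in (L) is solvable in $K$ for each integer $L$. By Fourier–Motzkin elimination, the set of $L\in K$ for which it is solvable is either all of $K$ or a half-line $L\le L^*$. It thus contains an element that exceeds every integer, and such an element tends to $+\infty$ as $z\uparrow\gamma$. The corresponding solution lifts from $V_I$ to a good vector of $V$.

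There are finitely many sets $I$. So "some feasible $\rho$ has $\rho_1>R$" is a first-order sentence over the reals, and it is decidable (Tarski, 1951). By Lemma A.3, this sentence implies (P). We finish by proving the converse.

### D.3 Series solutions give feasible radii

The difficulty is that a nonnegative series can have a finite value at its radius, whereas a nonnegative rational series cannot. The next lemma lets us replace such a singularity with a pole slightly further out.

**Lemma D.1.** *Let finitely many series $y_j\succeq0$ satisfy $y_j(\theta)<\infty$, where $\theta>0$. Let $c_j$ be real polynomials that are positive just to the right of $\theta$. If $h=\sum_jc_jy_j$ has radius greater than $\theta$, then so does each $y_j$.*

*Proof.* Rescale so that $\theta=1$, and write $c_j=(z-1)^{k_j}d_j$ with $d_j(1)>0$. Put $m_{j,l}=\sum_t\binom tl y_{j,t}$, and set $m_{j,l}=0$ for $l<0$. If $m_{j,i}<\infty$ for all $i<l$, taking tail sums $l$ times gives

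$$y_j=\sum_{i<l}m_{j,i}(z-1)^i+(z-1)^lY_{j,l},\qquad Y_{j,l}\succeq0.$$

As $z\uparrow1$, we have $Y_{j,l}(z)\uparrow m_{j,l}$. We also have $(z-1)Y_{j,l}(z)\to0$. For $l=0$ this holds because $y_j$ is bounded, and for $l\ge1$ because the expression equals $Y_{j,l-1}(z)-m_{j,l-1}$.

We show by induction on $N\ge0$ that every $m_{j,N-k_j}$ is finite. For $k_j\le N$, substitute the expansion with $l=N-k_j$ into $h$. The terms with $k_j>N$ are $o(|z-1|^N)$. Dividing by $(z-1)^N$ gives

$$\sum_{k_j\le N}d_j(z)\,Y_{j,N-k_j}(z)=H(z)+o(1)\qquad(z\uparrow1),$$

where $H$ is meromorphic at $1$. The left side is $o(1/(1-z))$, so $H$ has no pole there. The left side is therefore bounded. Its terms are nonnegative near $1$, which completes the induction.

Let $B_N=\sum_jm_{j,N-k_j}$, and let $h_N$ be the $N$th Taylor coefficient of $h$ at $1$. Comparing coefficients of $(z-1)^N$ gives

$$B_N\le C\,(|h_N|+B_{N-1}+\dots+B_{N-D})$$

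for constants $C$ and $D$. Since $h$ is analytic at $1$, the sequence $B_N$ grows at most exponentially. Hence $y_j(1+\eta)=\sum_lm_{j,l}\eta^l$ is finite for small $\eta>0$. ∎

Let $y$ solve (P). After multiplying by $1/(1-z/2R)$, we may assume that all its radii $\theta_i$ are finite, still with $\theta_1>R$. We construct a feasible $\rho$ with $\rho_i\ge\theta_i$ for all $i$.

If $y_i(\theta_i)=\infty$, set $\rho_i=\theta_i$. To treat the other indices, fix a value $\theta$ among the radii and put

$$G=\{i:\theta_i>\theta\},\qquad J_0=\{i:\theta_i=\theta,\ y_i(\theta)<\infty\}.$$

Suppose $J_0$ is nonempty. The values $y_{G\cup J_0}(z)$ have finite positive limits as $z\uparrow\theta$. By Lemma A.2, some $v\in V_{G\cup J_0}$ is finite and positive at $\theta$.

Now order $K$ at the right of $\theta$. For each nonempty $J\subseteq J_0$, we claim that $V_{G\cup J}$ contains a nonzero nonnegative vector that vanishes on $G$. Suppose not. Gordan's alternative, valid over any ordered field, gives a combination $c$ of the rows of $M_{G\cup J}$ with $c_j>0$ for all $j\in J$. Clear its denominators by multiplying by a square. Then

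$$\sum_{j\in J}c_jy_j=-\sum_{i\in G}c_iy_i$$

has radius greater than $\theta$. By Lemma D.1, so does each $y_j$ with $j\in J$, a contradiction.

Applying the claim repeatedly gives sets $J_0\supsetneq J_1\supsetneq\dots\supsetneq J_l=\emptyset$ and nonnegative vectors $v^k\in V_{G\cup J_{k-1}}$ with support $J_{k-1}\setminus J_k$. Choose

$$\theta=\gamma_0<\gamma_1<\dots<\gamma_l$$

so close together that $\gamma_l$ is below all larger radii, and that $v$ and the nonzero coordinates of each $v^k$ are finite and positive on $(\theta,\gamma_l]$. Set $\rho_i=\gamma_k$ for $i\in J_{k-1}\setminus J_k$. Do this for every $\theta$.

We check that $\rho$ is feasible.

- At $0$, use the positive values $y(z)$ for small $z>0$.
- If $\gamma$ lies in a constructed interval $(\gamma_{k-1},\gamma_k]$, then $\{i:\rho_i\ge\gamma\}=G\cup J_{k-1}$. Project $v$ onto these coordinates. If $\gamma=\gamma_k$, add $v^k/(\gamma_k-z)$. Any lift to $V$ is good at $\gamma$.
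- For any other $\gamma>0$, we have $\rho_i\ge\gamma$ exactly when $\theta_i\ge\gamma$. Among these indices, $y_i(\gamma)=\infty$ exactly when $\rho_i=\gamma$. So the values $y_I(z)$, as $z\uparrow\gamma$, verify (L).

Thus (P) is equivalent to the decidable sentence of Section D.2. ∎

## E Proof of Propositions 5.3 and 6.2

**Proof of Proposition 5.3.** Each action stays at the start with probability $1/2$, and otherwise takes a route. A route is a distribution over four outcomes: goal after one step, goal after two steps, obstacle after one step, and obstacle after two steps. Always choosing one route is optimal for $(\beta,\gamma)$ exactly when that route maximizes the inner product with

$$U=\big((1-\beta)\gamma,\ (1-\beta)\gamma^2,\ -\beta\gamma,\ -\beta\gamma^2\big).$$

Let $U^0$ be this vector at $(\beta_0,\gamma_0)$. Offer the uniform route and its small perturbations in both directions along a basis of $\{\mathbf 1,U^0\}^\perp$. The uniform route is optimal exactly when $U=c\mathbf 1+\kappa U^0$ for some reals $c$ and $\kappa$. In particular it is optimal at $(\beta_0,\gamma_0)$, and hence Pareto-optimal.

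Comparing $U_1-U_3$ and $U_2-U_4$ gives $\gamma=\kappa\gamma_0$ and $\gamma^2=\kappa\gamma_0^2$. So $\gamma=\gamma_0$ and $\kappa=1$. Comparing $U_1-U_2$ then gives $\beta=\beta_0$. ∎

**Proof of Proposition 6.2.** Let $(c_n)$ be a rational linear recurrence sequence. The zero sequence is recognizable from its initial terms, so assume $(c_n)$ is nonzero. Using a companion matrix $M$, write the sequence $0,c_0,c_1,\dots$ as $e_1^\top M^nv_0$. Put $N=\theta M$ and $v=\kappa(N-I)v_0$, with rationals $\theta,\kappa\in(0,1)$ small enough that $\sum_j|N_{ij}|+|v_i|\le1$ for all $i$.

Create states $(i,\varsigma)$ with $\varsigma=\pm1$. From $(i,\varsigma)$:

- move to $(j,\varsigma\operatorname{sgn}N_{ij})$ with probability $|N_{ij}|$;
- with probability $|v_i|$, move to the goal if $\varsigma v_i>0$, and to the obstacle otherwise;
- split the remaining probability equally between the goal and the obstacle.

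Starting from $(1,+1)$, the goal probability at step $t+1$ exceeds the obstacle probability by $e_1^\top N^tv$. Starting from $(1,-1)$ swaps the two outcomes. The partial sums telescope:

$$\sum_{t\le n}e_1^\top N^tv=\kappa\theta^{n+1}c_n.$$

Add a start state with two actions, leading to $(1,+1)$ and $(1,-1)$. For the two resulting policies, both coordinates of $(F^+-F^-)/(1-z)$ equal $\kappa\theta z^2C(\theta z)$, where $C(z)=\sum_nc_nz^n$. Every policy is a mixture of these two. So the second is dominated exactly when all $c_n\ge0$. This proves part 1.

For part 2, apply the construction to the sequence with generating function $(1-z)C(z)$, and let both actions stay at the start with probability $\theta$. The two deterministic stationary policies are now aperiodic. Staying multiplies their difference by $(1-\theta)/(1-\theta z)$, which again leaves a positive multiple of $z^2C(\theta z)$. ∎
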